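# Metric entropy and the sample complexity of Clarke stationary points in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent observations any method needs, in the worst case, to come within distance $r$ of an $\epsilon$-stationary point, in Clarke's sense, of a stochastic minimization problem. The integrand is 1-Lipschitz and the feasible set is a closed bounded convex subset of a separable Banach space. For every infinite dimensional feasible set we determine this number in terms of local metric entropy, up to logarithmic factors and constant rescalings of $r$ and $\epsilon$. It is attained by nearly global minimizers of the sample average approximation. In particular, uniformly consistent estimation is possible if and only if the feasible set is compact, and this remains so for problems with a unique, metrically regular stationary point. If the entropy at scale $u$ is of order $u^{-p}$ with $p\neq2$, then under a global error bound with a sufficiently large fixed constant, the minimax distance to the stationary set is of order $N^{-1/\max\{p+2,\,2p\}}$.

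*Keywords:* Sample average approximation; Clarke stationary point; Minimax rate; Metric entropy; Metric regularity

## 1. Introduction

Let $\mathcal X$ be a closed bounded convex subset of a separable Banach space $X$. This paper concerns the problem

$$\min_{x\in\mathcal X}F(x):=\mathbb E[f(x,\xi)],\tag{1}$$

where $f(\cdot,\xi)$ is Lipschitz but need not be convex or smooth. The law of $\xi$ is known only through an independent and identically distributed (iid) sample $\xi^1,\dots,\xi^N$. The usual substitute for (1) is its sample average approximation (SAA)

$$\min_{x\in\mathcal X}\hat f_N(x):=\frac1N\sum_{i=1}^Nf(x,\xi^i).\tag{2}$$

Building on Shapiro and Xu [16], Balaji and Xu [2] studied the convergence of Clarke stationary points of (2) for compact $\mathcal X$. For smooth integrands they also studied exponential convergence under metric regularity. Behind this line of work lies the expectation that a stationary point is an easier target than a global minimizer. Two questions arise. Is compactness required by the task, or only by the method? And how close to a stationary point of (1) can the best method get with $N$ observations?

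Later work does not settle these questions. Consistency and convergence rates for SAA are known under additional structure [7,15,18]. Tian and Royset [17] showed that without such structure even local minimizers of (2) can converge to a nonstationary point, but this does not exclude other estimators. Dimension-free bounds hold in Euclidean space for weakly convex problems [6]. They also hold for all Lipschitz problems if Clarke stationarity is relaxed to Goldstein stationarity [5,20]. The estimation of stationary points of convex problems is studied in [1,12].

The result closest to ours is due to Kornowski and Shamir [14]. They proved that a local oracle needs exponentially many queries in the dimension to get near an approximately stationary point of a Lipschitz function. That bound is computational. It gives no bound on the sample size, because a method which sees whole functions $f(\cdot,\xi^i)$ solves a deterministic problem with one observation.

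We proceed in two steps. We first prove a lower bound for all estimators (Sections 3 and 4). We then match it with a standard chaining bound for (2) (Section 5).

The difficulty lies in the lower bound. A global minimizer can be hidden in one of many separated wells, but the flat region between the wells is then stationary. If $F$ has only one Clarke stationary point, a descent path leads to it from every starting point, and the slope at any fixed place on that path can be estimated from the sample. So the path itself has to be hidden.

We do this by cutting many narrow valleys into the graph of the norm, of which only one survives in expectation. Near the origin the valleys repeatedly meet and separate, like cards in a shuffle. Two valleys which happen to look alike in all $N$ observations can be exchanged unnoticed. An infinite dimensional convex set has room for arbitrarily many valleys at small scales, even if it is compact. The shape of a single valley is adapted from the channel construction of [14], and attaching independent random coefficients to separated regions is a familiar device [11,17]. The new ingredient is the shuffle.

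Our contributions are as follows. All of them are worst-case statements over 1-Lipschitz integrands, with $\mathcal X$ scaled to diameter one.

- For every infinite dimensional $\mathcal X$, the sample complexity is given by local metric entropy, up to logarithmic factors and constant rescalings of the tolerances (Theorem 3). To this accuracy, no method improves on minimizing (2) globally.
- The sample complexity is finite at all tolerances exactly when $\mathcal X$ is compact. We find its exact order for polynomial entropy with exponent $p\ne2$. On a $d$-dimensional ball, at fixed small tolerances, it is of order $d$ (Corollary 1).
- Under a global error bound with constant at least 2, compactness is still necessary, and we find the minimax rate for polynomial entropy with $p\neq2$ (Theorem 4).

## 2. Preliminaries

Throughout, $\mathcal X$ is closed and convex with diameter 1, and $\dim\mathcal X\le\infty$ is the dimension of its affine hull. We write $B_r(x)$ for a closed ball, $\mathcal B^*$ for the dual unit ball, $d(x,\mathcal C)$ for the distance to a set, and $a_+=\max\{a,0\}$. Numerical constants have not been optimized.

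**Assumption 1.** The function $f(\cdot,\xi)$ is 1-Lipschitz on $X$ for every $\xi$, and $f(x,\cdot)$ is measurable for every $x$. Only laws of $\xi$ for which $F$ is finite are considered.

Let $F^\circ(x;h)$ and $\partial F(x)$ be the Clarke directional derivative and generalized gradient [4], and let $\mathcal N_{\mathcal X}(x)$ be the normal cone. For $x\in\mathcal X$ put

$$\Gamma(x):=\partial F(x)+\mathcal N_{\mathcal X}(x),\qquad S_\epsilon:=\{x\in\mathcal X:\ d(0,\Gamma(x))\le\epsilon\}.$$

Thus $S_0$ is the set of Clarke stationary points. For distinct $x,z\in\mathcal X$, testing the elements of $\Gamma(x)$ against $z-x$ gives

$$F^\circ(x;z-x)\le-c\|z-x\|\quad\Longrightarrow\quad d(0,\Gamma(x))\ge c.\tag{3}$$

We use three more elementary facts.

- A continuous convex function $g$ satisfies $g^\circ(x;h)\le g(x+h)-g(x)$.
- The Clarke derivative of a minimum of two functions is at most the larger of their Clarke derivatives.
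- A function whose local Lipschitz modulus is at most $\Lambda$ at every point of $X$ is $\Lambda$-Lipschitz.

An *estimator* $\hat x$ is an $X$-valued measurable function of the sample and of an independent auxiliary random variable. It may depend on $\mathcal X$, $f$ and the tolerances, but not on the law of $\xi$. There is no restriction on computation.

**Definition 1.** The *sample complexity* $n(r,\epsilon)$ is the least $N\ge1$ with the following property: for every $f$ satisfying Assumption 1, some estimator based on $N$ observations has

$$\operatorname{Prob}\big(d(\hat x,S_\epsilon)\le r\big)\ge\tfrac12$$

for every law of $\xi$. If there is no such $N$, then $n(r,\epsilon)=\infty$.

A set is *$u$-separated* if its distinct points are at least $u$ apart. Let $M(u)$ be the supremum of the sizes of $u$-separated subsets of $\mathcal X$. Let $M(r,\delta)$ be the supremum, over $x\in\mathcal X$, of the sizes of $\delta r$-separated subsets of $\mathcal X\cap B_r(x)$. Our measure of local entropy is

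$$H(r,\epsilon):=\sup_{\epsilon\le\delta\le1}\delta^2\log M(r,\delta).$$

Contracting $\mathcal X$ towards $x$ shows that $M(r,\delta)$ is nonincreasing in $r$. Hence $H$ is nonincreasing in both variables. The balls of radius $r$ around a maximal $r$-separated set cover $\mathcal X$, so, as in [19],

$$M(\delta r)\le M(r)\,M(r,\delta).\tag{4}$$

## 3. Hiding a card in a random shuffle

This section contains the probabilistic part of the lower bound. There are $m$ cards, and card $c$ starts in position $c$. A *step* consists of a pair of distinct positions and a bit. The two cards in these positions are exchanged if the bit is 1. A *shuffle* is a finite sequence of steps.

In a *random shuffle* the pairs are uniform, the bits are fair, and all are independent. This is a lazy form of the random transposition shuffle of [8]. We need to know that it mixes even for an observer who sees the pairs and the colors of the cards.

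**Lemma 1.** *Fix $m\ge2$ and a coloring of the cards. Apply a random shuffle of length $D$, and let $\pi$ map each card to its final position. Let $\mathcal O$ record all the pairs and the color in every position at every time. Then the expected total variation distance between the conditional law of $\pi$ given $\mathcal O$ and the uniform law on the permutations producing the observed final colors tends to zero as $D\to\infty$.*

**Proof.** Let $\mathcal G$ be the group of permutations preserving the initial coloring. Let $t_k$ and $s_k$ be the transposition and the bit of step $k$, so that $\pi_k=t_k^{s_k}\pi_{k-1}$. Call a step *visible* if its two positions hold different colors.

Starting from the identity, put $\sigma_k=t_k^{s_k}\sigma_{k-1}$ at visible steps and $\sigma_k=\sigma_{k-1}$ at the others. Put

$$\eta_k=\sigma_k^{-1}\pi_k,\qquad \tilde t_k=\sigma_{k-1}^{-1}t_k\sigma_{k-1}.$$

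Then $\eta_k=\eta_{k-1}$ at visible steps and $\eta_k=\tilde t_k^{\,s_k}\eta_{k-1}$ at invisible ones. By induction, $\eta_k\in\mathcal G$, and step $k$ is invisible exactly when $\tilde t_k\in\mathcal G$.

Both $\sigma_k$ and $\tilde t_k$ are functions of $\mathcal O$. The $\tilde t_k$ are iid uniform transpositions, because $t_k$ is independent of the past. A value of $\mathcal O$ fixes the pairs and the visible bits and places no restriction on the other bits. Given $\mathcal O$, the law of $\eta_D$ is therefore the ordered convolution of the measures $\mu_{\tilde t_k}$ over the invisible steps, where $\mu_t$ is uniform on $\{\mathrm{id},t\}$.

If $\mathcal G$ is trivial, there is nothing more to prove. Otherwise list its transpositions, and let $\nu$ be the convolution of the corresponding $\mu_t$. This measure charges the identity and a generating set of $\mathcal G$, so $\nu^{*j}$ tends to the uniform law on $\mathcal G$.

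For fixed $j$, the sequence $(\tilde t_k)_{k\le D}$ contains $j$ consecutive copies of the list with probability tending to one. Convolution on either side does not increase the distance to the uniform law. Since $\pi=\sigma_D\eta_D$, and $\sigma_D\mathcal G$ is the set of permutations producing the final colors, the claim follows. □

We now define a statistical experiment. Given an integer $N\ge1$ and $0<\beta\le1$, put

$$J=2^{11},\qquad q=\lceil e^{N\beta^2}\rceil,\qquad m=2^{4N+12}.\tag{5}$$

Since $Jq<m$, we can fix disjoint sets $I_1,\dots,I_J$ of $q$ positions each. We call these positions *exits*. For a shuffle $\theta$ of length $2D$, let $e(\theta)$ be the final position of card 1. Let $\Theta$ be the finite set of those $\theta$ for which $e(\theta)$ is an exit.

Fix $\theta\in\Theta$. Give each card $c$ two signs $u_c,v_c\in\{-1,1\}$. All signs are independent, with mean $\beta$ for $c=1$ and mean zero otherwise. One observation $\xi$ consists of:

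- the $2D$ pairs of $\theta$;
- the $u$-sign in every position at times $0,\dots,D$;
- the $v$-sign in every position at times $D,\dots,2D$.

The bits of $\theta$ and the identities of the cards are not recorded. Let $P_\theta$ be the law of $\xi$, and let $\Xi$ be the finite set of observations that can occur.

**Theorem 1.** *If $D$ is sufficiently large, then for every possibly randomized rule $\hat j=\hat j(\xi^1,\dots,\xi^N)$ there is $\theta\in\Theta$ such that, for an iid sample from $P_\theta$,*

$$\operatorname{Prob}\big(e(\theta)\in I_{\hat j}\big)\le\tfrac14 .$$

**Proof.** Let $\mathbb P$ be the joint law of $\theta$ and all the signs when $\theta$ is uniform on $\Theta$. It suffices to bound the success probability under $\mathbb P$, uniformly over deterministic rules.

Collect the signs of card $c$ in the $N$ observations into two colors $U_c,V_c\in\{-1,1\}^N$. Let $\mathbb Q$ be the law under which $\theta$ is an unrestricted random shuffle, the $U_c$ are as before, and all the $V_c$ are uniform, everything being independent. Then

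$$\frac{d\mathbb P}{d\mathbb Q}=\frac{\mathbf 1_\Theta(\theta)\,\mathcal L(V_1)}{\mathbb Q(\Theta)},\qquad \mathcal L(v):=\prod_{i=1}^N(1+\beta v^i).\tag{6}$$

Lemma 1 with a single color gives $\mathbb Q(\Theta)\to Jq/m$ as $D\to\infty$.

Let $\mathcal E$ be the event that each of the $4^N$ possible values of $(U_c,V_c)$ is carried by between $\frac12m4^{-N}$ and $\frac32m4^{-N}$ cards. This event is determined by the sample, because both colors are seen at time $D$. Under $\mathbb P$ the pairs $(U_c,V_c)$ with $c\ge2$ are iid uniform. If $\mathcal E$ fails, one of their $4^N$ binomial counts deviates from its mean by at least $\frac14m4^{-N}$. Chebyshev's inequality gives

$$\mathbb P(\mathcal E^c)\le16\cdot16^N/m=2^{-8}.\tag{7}$$

Let $U'_a,V'_a$ be the colors in position $a$ at time $D$, and let $V''_b$ be the color in position $b$ at time $2D$. Under $\mathbb Q$, the arrangement $V'$ is independent of $(U,\theta)$. So the two halves of the shuffle, each taken with its record, are independent.

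Apply Lemma 1 to each half, noting that there are only finitely many colorings. Up to an error whose expected total variation tends to zero, the conditional $\mathbb Q$-law of $e(\theta)$ given the sample assigns to position $b$ the mass

$$\frac{\#\{a:\ U'_a=U_1,\ V'_a=V''_b\}}{\#\{a:\ U'_a=U_1\}\cdot\#\{a:\ V'_a=V''_b\}}.$$

On $\mathcal E$ this is at most $\frac32m4^{-N}/(\frac12m2^{-N})^2=6/m$. Since $V_1=V''_{e(\theta)}$ and $\mathcal L\le2^N$, it follows from (6) that

$$\mathbb P\big(e(\theta)\in I_{\hat j},\ \mathcal E\big)\le\frac6{Jq}\,\mathbb E_{\mathbb Q}\max_{j\le J}\sum_{b\in I_j}\mathcal L(V''_b)+o(1)$$

as $D\to\infty$, uniformly in the rule.

Under $\mathbb Q$ the variables $\mathcal L(V''_b)$ are independent, with mean 1 and second moment $(1+\beta^2)^N\le q$. Each of the $J$ sums therefore has second moment at most $2q^2$, and their expected maximum is at most $q\sqrt{2J}$. Together with (7), this bounds the success probability by $\frac3{16}+2^{-8}+o(1)$. □

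Note that both the change of signs and the two halves of the shuffle matter. With one set of signs, card 1 could be recognized at the exit by its color. The first half hides the position in which its color changes, and the second half prevents the exits from being traced back to that position.

## 4. Lower bounds for stationary points

We now turn the experiment into an optimization problem. The following is assumed throughout this section.

**Assumption 2.** The numbers $R,\epsilon,\delta$ and the integer $N\ge1$ satisfy $0<R<\frac12$, $0<10^8\epsilon\le\delta\le1$, and

$$17N\le\dim\mathcal X,\qquad N\le10^{-16}\epsilon^{-2}\big(\delta^2\log M(R,\delta)-3\big).$$

Put $\beta=10^8\epsilon/\delta$ and define $J,q,m$ by (5). Since $3/\delta^2\ge\log(9/\delta)$, the assumption gives

$$M(R,\delta)\ge9e^{N\beta^2}/\delta.\tag{8}$$

**Lemma 2.** *After a translation we have $0\in\mathcal X$, and there are a finite dimensional subspace $Y$, a norm-one functional $\varphi$ and a number $0<R_0\le R/J$ such that the convex set*

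$$W:=\{w\in Y:\ \varphi(w)=\tfrac12,\ \|w\|\le1\}$$

*has the following properties.*

(i) *$R_0W\subset\mathcal X$.*

(ii) *$W$ contains a $\delta/20$-separated set $\{w_1,\dots,w_q\}$ with $Rw_i\in\mathcal X$ for all $i$.*

(iii) *$W$ contains a $\frac14$-separated set of $m$ points.*

**Proof.** By (8), there are $\bar x\in\mathcal X$ and a finite $\delta R$-separated set $\{y_i\}\subset\mathcal X\cap B_R(\bar x)$ with at least $9e^{N\beta^2}/\delta$ elements. As $2R<1$, some point of $\mathcal X$ lies outside $B_R(\bar x)$.

Choose a polytope in $\mathcal X$ of dimension at least $17N$ which contains this point, $\bar x$ and all the $y_i$. Its relative interior contains a point at distance greater than $R$ from $\bar x$, and hence one at distance exactly $R$. Make the latter point the origin, and let $Y$ be the span of the polytope. Choose $\varphi$ with $\varphi(\bar x)=R$. Then (i) holds for small $R_0$.

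The points $z_i=\bar x+(y_i-\bar x)/4$ lie in $\mathcal X$ and satisfy $\|z_i\|\le5R/4$ and $\varphi(z_i)\in[3R/4,5R/4]$. Hence $w_i:=z_i/(2\varphi(z_i))$ belongs to $W$, and $Rw_i$ lies on the segment $[0,z_i]\subset\mathcal X$.

Divide $[3R/4,5R/4]$ into at most $9/\delta$ intervals of length at most $\delta R/16$. One of them contains $\varphi(z_i)$ for $q$ indices. For two such indices,

$$\delta R/4\le\|z_i-z_k\|\le\tfrac52R\|w_i-w_k\|+\delta R/8,$$

which gives (ii).

Finally, $W$ contains the ball of radius $\frac12$ about $\bar x/(2R)$ in an affine space of dimension at least $17N-1\ge4N+12$. Comparing volumes gives (iii). □

Put $K=2000/\delta$. For $w\in W$ and $l>0$, define the *valley* with direction $w$ and length $l$ by

$$g_{w,l}(x):=\min_{0\le s\le l}\{K\|x-sw\|-s\}.\tag{9}$$

This function is convex and $K$-Lipschitz on $X$.

**Lemma 3.** *Let $s$ attain the minimum in (9).*

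(i) *We have $s\le5\|x\|$. Consequently $g_{w,l}(0)=0$ and $g_{w,l}(x)\ge-5\|x\|$. The value $g_{w,l}(x)$ is the same for all $l\ge5\|x\|$, and*

$$|g_{w,l}(x)-g_{w',l}(x)|\le K\min\{5\|x\|,l\}\,\|w-w'\|\qquad(w'\in W).$$

(ii) *If $x\ne0$ and $g_{w,l}(x)\le\|x\|$, then $\|x\|<2l$. If also $g_{w',l'}(x)\le\|x\|$, then $\|w-w'\|<\delta/20$.*

(iii) *If $s\le s'\le l$, then $g_{w,l}(s'w)-g_{w,l}(x)\le-\|s'w-x\|$.*

**Proof.** Compare with $s=0$ and use $\|w\|\ge\frac12$. This gives $K(s/2-\|x\|)-s\le K\|x\|$, so $s\le5\|x\|$. The rest of (i) follows.

In (ii) we have $\|x-sw\|\le6\|x\|/K$, whence $\|x\|<2l$. Applying $\varphi$ gives $|2\varphi(x)-s|\le12\|x\|/K$, and therefore

$$\|x-2\varphi(x)w\|\le18\|x\|/K.$$

In particular $2|\varphi(x)|\ge\|x\|/2$. The same estimate for $w'$ now gives $\|w-w'\|\le72/K<\delta/20$.

For (iii), use $g_{w,l}(s'w)\le-s'$ to obtain

$$g_{w,l}(x)-g_{w,l}(s'w)\ge K\|x-sw\|+s'-s\ge\|x-s'w\|.\qquad\square$$

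**Theorem 2.** *Under Assumption 2, there are a finite set $\Xi$, an integrand $f$ on $X\times\Xi$ satisfying Assumption 1, and finitely many laws $P_\theta$ with the following properties.*

(a) *Under $P_\theta$, problem (1) has exactly one Clarke stationary point $x_\theta$, and for $x\in\mathcal X$,*

$$d(0,\Gamma(x))\ge3\epsilon\ \text{ if }x\ne x_\theta,\qquad d(0,\Gamma(x))\ge\tfrac12\ \text{ if }\|x-x_\theta\|>3R.$$

*Moreover, $\Gamma^{-1}(y)=\{x_\theta\}$ for all $y\in\epsilon\mathcal B^*$.*

(b) *For every estimator based on $N$ observations there is $\theta$ such that, under $P_\theta$,*

$$\operatorname{Prob}\big(\|\hat x-x_\theta\|\le10^{-4}R\big)\le\tfrac14 .$$

**Proof.** Take the experiment of Section 3, with $D$ as in Theorem 1.

*Step 1: the integrand.* Assign a direction and a length to each position. The exits in $I_j$ receive the directions $w_1,\dots,w_q$ of Lemma 2(ii), one each, and the length $jR/J$. The other positions receive distinct directions from Lemma 2(iii) and the length $R$. Let $l_c$ be the length of the final position of card $c$.

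Let $T=2D+3$. Divide $[0,T]$ into unit intervals in the following order: an opening interval, steps $1,\dots,D$, a middle interval, steps $D+1,\dots,2D$, and a closing interval. Given $\theta$ and the signs, we define two paths for each card $c$.

The *direction* $\omega_c:[0,T]\to W$ is the direction of the card's current position, except during a step whose pair contains that position. In the first half of such a step, $\omega_c$ moves linearly to the midpoint of the two directions of the pair. In the second half it moves linearly to the direction of the position which the card occupies after the step. Thus the two cards meet whether or not they are exchanged.

The *weight* $\lambda_c:[0,T]\to[-1,1]$ starts at $\beta$ for $c=1$ and at $0$ otherwise. It moves linearly to $u_c$ in the opening interval, and from $u_c$ to $v_c$ in the middle interval. In the closing interval it moves linearly to $0$, unless the card ends at an exit. At all other times it is constant.

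Both paths are 2-Lipschitz. Since card 1 ends at an exit, under $P_\theta$ we have at all times

$$\mathbb E\lambda_1=\beta,\qquad\mathbb E\lambda_c=0\quad(c\ne1).\tag{10}$$

We use the logarithm of the norm as a clock. Put $\rho_1=R_0/5$ and $\rho_0=\rho_1e^{-40KT}$, and let

$$\tau(x):=\min\Big\{T,\ \frac1{40K}\Big(\log\frac{\|x\|}{\rho_0}\Big)_+\Big\},\qquad\tau(0):=0.$$

Then $\tau(x)=0$ for $\|x\|\le\rho_0$ and $\tau(x)=T$ for $\|x\|\ge\rho_1$. Define

$$G_c(x):=g_{\omega_c(\tau(x)),\,l_c}(x)-\tfrac14(\rho_0-\|x\|)_+,$$

$$f_0(x,\xi):=\beta\|x\|-\sum_{c=1}^m\lambda_c(\tau(x))\,\big(\|x\|-G_c(x)\big)_+,\tag{11}$$

and, with $\Lambda=2K(J+4)$,

$$f(x,\xi):=\frac{f_0(x,\xi)}{2\Lambda}+\frac12(\|x\|-2R)_+ .$$

We must check that (11) depends on $\theta$ and the signs only through $\xi$. At every time, $\xi$ determines the unordered family of pairs $(\lambda_c,\omega_c)$. Indeed, the first half of a step uses the signs recorded before it, and the second half uses those recorded after it. The other three intervals use the signs recorded at times $0$, $D$ and $2D$.

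If $\|x\|\le\rho_1$, the lengths are irrelevant by Lemma 3(i), because $l_c\ge R_0$. If $\|x\|>\rho_1$, all cards are in their final positions, and these determine the lengths. So $f$ is well defined on $X\times\Xi$.

*Step 2: the Lipschitz bound.* The local Lipschitz modulus of $\tau$ at $x\ne0$ is at most $1/(40K\|x\|)$, and $\tau$ is constant near $0$. Fix $c$ and write $g^y:=g_{\omega_c(\tau(y)),l_c}$. By Lemma 3(i), as $y,y'\to x$,

$$\big|G_c(y')-G_c(y)-\big(g^y(y')-g^y(y)\big)\big|\le\big(\tfrac12+o(1)\big)\|y'-y\|.$$

Here the change of direction and the last term of $G_c$ each contribute $\frac14$. Hence $G_c$ is $(K+\frac12)$-Lipschitz. Taking $y'=y+th$, and using the convexity of $g^y$ and its continuity in $y$, we also obtain

$$G_c^\circ(x;h)\le g^x(x+h)-g^x(x)+\tfrac12\|h\|\qquad(x,h\in X).\tag{12}$$

For $\|x\|\ge\rho_0$ we have $(\|x\|-G_c(x))_+\le6\|x\|$, while for $\|x\|<\rho_0$ the weights are constant. It follows that each summand in (11) is $2K$-Lipschitz.

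Near a point with $\|x\|<\rho_0$, only the summand $c=1$ can be nonzero. Let $\|x\|\ge\rho_0$. Then the summand of card $c$ vanishes near $x$ unless $g_{\omega_c(\tau(x)),l_c}(x)\le\|x\|$. At time $\tau(x)$ at most two cards are moving. By Lemma 3(ii), this inequality holds for at most $J$ resting cards at exits and at most one resting card elsewhere.

So at most $J+3$ summands matter near any point. Therefore $f_0(\cdot,\xi)$ is $\Lambda$-Lipschitz and $f(\cdot,\xi)$ is 1-Lipschitz.

*Step 3: the true problem.* Write $G=G_1$, and from now on let $g^x$ refer to card 1. Put $\kappa=\beta/(2\Lambda)$ and note that $\kappa>6\epsilon$. By (10),

$$F(x)=\kappa\min\{\|x\|,G(x)\}+\tfrac12(\|x\|-2R)_+ .$$

Let $x_\theta:=l_1\omega_1(T)$, which lies in $\mathcal X$ by Lemma 2(ii). Let $x\in\mathcal X\setminus\{x_\theta\}$. There are two cases.

Suppose that $G(x)<\|x\|$. This includes $x=0$. Then $\|x\|<2R$, either because $\|x\|<\rho_0$ or by Lemma 3(ii). Hence $F=\kappa G$ near $x$. Put

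$$z=R_0\,\omega_1(\tau(x))\ \text{ if }\|x\|\le\rho_1,\qquad z=x_\theta\ \text{ if }\|x\|>\rho_1.\tag{13}$$

Then $z\in\mathcal X\setminus\{x\}$. In the first alternative, in fact, $\|z-x\|\ge R_0/2-R_0/5>R_0/4$. Apply Lemma 3(iii) with $s'=R_0\ge5\|x\|$ in the first alternative and $s'=l_1$ in the second. Together with (12), it gives

$$F^\circ(x;z-x)\le-\tfrac\kappa2\|z-x\|.$$

Suppose instead that $G(x)\ge\|x\|$. Then $x\neq0$ and $g^x(x)\ge\|x\|$, so (12) gives $G^\circ(x;-x)\le-\frac12\|x\|$. The norm has derivative $-\|x\|$ in the direction $-x$. The last term of $F$ has nonpositive derivative in this direction, equal to $-\frac12\|x\|$ if $\|x\|>2R$. Thus

$$F^\circ(x;-x)\le-\tfrac\kappa2\|x\|,\qquad\text{and}\qquad F^\circ(x;-x)\le-\tfrac12\|x\|\ \text{ if }\|x\|>2R.$$

Since $\|x_\theta\|\le R$, both inequalities in (a) follow from (3).

Finally, $\|x_\theta\|\ge R_0/2>\rho_1$ and $G(x_\theta)<0$. Near $x_\theta$ we therefore have $F=\kappa g_{\omega_1(T),l_1}$. Lemma 3(iii) with $s'=l_1$ gives $\kappa\mathcal B^*\subset\partial F(x_\theta)$. This completes the proof of (a).

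*Step 4: estimation.* If $e(\theta)\in I_j$, then $2J\varphi(x_\theta)/R=j$. Given $\hat x$, let $\hat j$ be an element of $\{1,\dots,J\}$ nearest to $2J\varphi(\hat x)/R$. Since $2J\cdot10^{-4}<\frac12$, the event in (b) implies $e(\theta)\in I_{\hat j}$. Theorem 1 now gives (b). □

The convergence theorem for nonsmooth problems in [2] concerns *weak* stationary points, defined with the larger set $\mathbb E[\partial_xf(x,\xi)]$ in place of $\partial F(x)$. The next result shows that the same obstruction applies to them.

**Proposition 1.** *In the setting of Theorem 2, let $\gamma>0$. There is an integrand $\tilde f$ on $X\times\Xi$ satisfying Assumption 1, with $\partial_x\tilde f(x,\xi)$ a singleton everywhere, whose $\epsilon$-stationary points under each $P_\theta$ lie in $B_\gamma(x_\theta)$. For this integrand, weak and ordinary Clarke stationarity coincide.*

**Proof.** We first make Step 3 uniform. Fix $\theta$. Since $G(0)<0$, there is $0<\gamma_1<\min\{\gamma,R_0/4\}$ such that $G(x)<\|x\|-\gamma_1$ whenever $\|x\|\le10\gamma_1$. Let $x\in\mathcal X\setminus B_\gamma(x_\theta)$.

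- If $G(x)<\|x\|-\gamma_1$, choose $z$ by (13).
- Otherwise $\|x\|>10\gamma_1$, and we choose $z=0$.

In both cases $h=z-x$ satisfies $\|h\|\ge\gamma_1$, and the right-hand side of (12) is at most $-\frac25\|h\|$.

By Lemma 3(i) and the Lipschitz continuity of $\tau$, that right-hand side is Lipschitz in the base point, uniformly in $h$. In the first case, $F=\kappa G$ on a ball about $x$ whose radius does not depend on $x$. In the second case, at points $y$ with $\|y-x\|\le2R$, the norm has derivative at most $-\|x\|+2\|y-x\|$ in the direction $h$, and the last term of $F$ has nonpositive derivative. Hence there is $\gamma_2>0$, independent of $x$, such that

$$F^\circ(y;h)\le-\tfrac\kappa4\|h\|\qquad\text{for all }y\in B_{\gamma_2}(x).\tag{14}$$

As $\Theta$ is finite, one $\gamma_2$ serves for all $\theta$.

Let $(e_k)_{k\ge1}$ be dense in the unit sphere of $X$. Put $\zeta=\gamma_2\sum_k2^{-k}t_ke_k$, where the $t_k$ are independent and uniform on $[-1,1]$, and define

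$$\tilde f(x,\xi):=\mathbb E_\zeta f(x+\zeta,\xi).$$

This function is 1-Lipschitz. Integrating first over $t_k$ shows that its derivative along $e_k$ exists and is continuous in $x$. Any two elements of $\partial_x\tilde f(x,\xi)$ therefore agree on every $e_k$, so this set is a singleton. As $\Xi$ is finite, the Clarke sum rule gives $\partial\tilde F=\mathbb E[\partial_x\tilde f]$ for the expected value $\tilde F$.

By (14) and Fatou's lemma, $\tilde F^\circ(x;h)\le-\frac\kappa4\|h\|$. Since $\kappa/4>\epsilon$, the claim follows from (3). □

## 5. Exponential convergence and optimal rates

We next show that (2) attains the lower bound. The following estimate is a standard combination of Dudley's chaining [9] with Ekeland's principle [10], and we include the proof for completeness. For $0<r,\epsilon<1$, let $k_\epsilon$ be the least integer with $2^{-k_\epsilon}\le\epsilon/16$, and put

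$$\mathcal I(r,\epsilon):=\sum_{k=0}^{k_\epsilon}2^{-k}\sqrt{\log\big(2M(2^{-k}r)\big)}.$$

**Proposition 2.** *Let Assumption 1 hold, and let $N\ge1600\,\epsilon^{-2}\mathcal I(r,\epsilon)^2$. With probability at least $1-e^{-N\epsilon^2/32}$, every $x_N\in\mathcal X$ with*

$$\hat f_N(x_N)\le\inf_{\mathcal X}\hat f_N+\epsilon r/4\tag{15}$$

*satisfies $d(x_N,S_\epsilon)\le r$.*

**Proof.** Put $Z=\hat f_N-F$ and

$$\Delta:=\sup\{|Z(x)-Z(y)|:\ x,y\in\mathcal X,\ \|x-y\|\le r\}.$$

The function $Z$ is 2-Lipschitz. By Hoeffding's lemma, $Z(x)-Z(y)$ is sub-Gaussian with variance factor $\|x-y\|^2/N$. The expected maximum of $L$ absolute increments over distances at most $u$ is therefore at most $u\sqrt{2\log(2L)/N}$; see [3, Chapter 2].

For $0\le k\le k_\epsilon$, let $\mathcal T_k$ be a maximal $2^{-k}r$-separated subset of $\mathcal X$. Link each point of $\mathcal X$ to a nearest point of $\mathcal T_{k_\epsilon}$, and each point of $\mathcal T_k$ to a nearest point of $\mathcal T_{k-1}$. Two points at distance at most $r$ are thus linked to points of $\mathcal T_0$ at distance at most $5r$. Summing over the links gives

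$$\mathbb E\Delta\le4\cdot2^{-k_\epsilon}r+10\,rN^{-1/2}\mathcal I(r,\epsilon)\le\epsilon r/2.$$

Changing one observation changes $\Delta$ by at most $2r/N$. The bounded differences inequality [3, Theorem 6.2] yields

$$\operatorname{Prob}(\Delta\ge3\epsilon r/4)\le e^{-N\epsilon^2/32}.$$

Suppose that $\Delta<3\epsilon r/4$. Then $F(x_N)-F(y)<\epsilon r$ for all $y\in\mathcal X\cap B_r(x_N)$. Ekeland's principle on this set gives a point $y$ which minimizes $F+\epsilon\|\cdot-y\|$ there and satisfies

$$F(y)+\epsilon\|y-x_N\|\le F(x_N).$$

Hence $\|y-x_N\|<r$, so $y$ is a local minimizer of that function over $\mathcal X$. Clarke's necessary condition [4, Section 2.4] gives $0\in\Gamma(y)+\epsilon\mathcal B^*$. □

A measurable choice of $x_N$ is the first point of a fixed dense sequence in $\mathcal X$ which satisfies (15). Consequently

$$n(r,\epsilon)\le\big\lceil1600\,\epsilon^{-2}\mathcal I(r,\epsilon)^2\big\rceil.\tag{16}$$

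**Theorem 3.** *There is an absolute constant $C$ with the following property. For every closed convex set $\mathcal X$ of diameter 1 in a separable Banach space, and all $0<r,\epsilon\le1/C$,*

$$\frac1C\min\Big\{\frac{H(Cr,C\epsilon)-3}{\epsilon^2},\ \dim\mathcal X\Big\}\le n(r,\epsilon)\le C\Big(\log^2\frac1\epsilon+\log\frac1r\Big)\frac{H(r,\epsilon/C)}{\epsilon^2}.$$

*The upper bound is attained by the approximate SAA minimizers (15). The lower bound remains valid for integrands with single-valued Clarke gradient, and with weak $\epsilon$-stationary points in place of $S_\epsilon$.*

**Proof.** Put $R=2\cdot10^4r$. If $N$ satisfies Assumption 2 for some $\delta$, then the problems of Theorem 2 have $S_\epsilon=\{x_\theta\}$, and no estimator meets Definition 1 with $N$ observations. The same holds for the problems of Proposition 1 with $\gamma=r$, because there $d(\hat x,S_\epsilon)\le r$ implies $\|\hat x-x_\theta\|\le2r=10^{-4}R$. Taking the supremum over $\delta$ and using the monotonicity of $H$ gives the lower bound.

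For the upper bound write $H=H(r,\epsilon/32)$. We have $H\ge\log M(r,1)\ge\log2$. Apply (4) with $\delta=\frac12$ at the scales $2r,4r,\dots$, and recall that $M(u)=1$ for $u>1$. This gives

$$\log M(r)\le\big(1+\log_2\tfrac1r\big)\log M(r,\tfrac12)\le4\big(1+\log_2\tfrac1r\big)H.$$

Since $2^{-k}>\epsilon/32$ for $k\le k_\epsilon$, another use of (4) gives

$$\mathcal I(r,\epsilon)\le2\sqrt{\log(2M(r))}+(k_\epsilon+1)\sqrt H.$$

The conclusion follows from (16). □

We say that $\mathcal X$ has *entropy exponent* $p>0$ if, for some $a,b>0$,

$$au^{-p}\le\log M(u)\le bu^{-p}\qquad(0<u\le\tfrac12).\tag{17}$$

Such a set is compact and infinite dimensional. The symbol $\asymp$ denotes equality up to constant factors.

**Corollary 1.**

(i) *$n(r,\epsilon)$ is finite for all $r,\epsilon>0$ if and only if $\mathcal X$ is compact.*

(ii) *If (17) holds with $p\ne2$, then for all sufficiently small $r$ and $\epsilon$,*

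$$n(r,\epsilon)\asymp r^{-p}\,\epsilon^{-\max\{2,p\}},$$

*with constants depending only on $a,b,p$.*

(iii) *If $\mathcal X$ is a ball of a $d$-dimensional normed space and $r,\epsilon$ are below an absolute constant, then $n(r,\epsilon)\asymp d$, with constants depending only on $r$ and $\epsilon$.*

**Proof.** (i) For compact $\mathcal X$, use (16). A noncompact $\mathcal X$ is infinite dimensional and contains an infinite $\delta$-separated set for some $\delta\in(0,1]$. By contraction, $M(R,\delta)=\infty$ for all $R\le1$. Theorem 3 then gives $n(r,\epsilon)=\infty$ for small $r$ and $\epsilon$.

(ii) Summing a geometric series shows that $\mathcal I(r,\epsilon)^2$ is at most a constant times $r^{-p}\epsilon^{-(p-2)_+}$. The upper bound follows from (16). For the lower bound put $\delta_0=(a/(2b))^{1/p}$. By (4),

$$\delta^2\log M(R,\delta)\ge\tfrac a2\,\delta^{2-p}R^{-p}\qquad(0<\delta\le\delta_0,\ 0<R\le\tfrac12).\tag{18}$$

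Use this in Theorem 3, with $\delta=\delta_0$ if $p<2$ and $\delta=C\epsilon$ if $p>2$.

(iii) Comparing volumes gives $M(R,\frac12)\ge2^d$ for $R\le\frac12$, and $M(u)\le(1+1/u)^d$. Apply Theorem 3 and (16), and use $n\ge1$ for small $d$. □

We turn to the distance from the exact stationary set. In [2], metric regularity is used through the inequality

$$d(x,S_0)\le\alpha\,d(0,\Gamma(x))\tag{19}$$

near a given stationary point. To obtain statements that are uniform over problems, we require (19) for all $x\in\mathcal X$. Define the minimax error

$$\mathcal R_N(\alpha):=\sup_f\ \inf_{\hat x}\ \sup_P\ \mathbb E\,d(\hat x,S_0),$$

where $f$ satisfies Assumption 1, $\hat x$ uses $N$ observations, and $P$ ranges over the laws for which this global error bound holds.

**Theorem 4.** *Let $\mathcal X$ be closed and convex with diameter 1, and fix $\alpha\ge2$.*

(i) *$\mathcal R_N(\alpha)\to0$ if and only if $\mathcal X$ is compact.*

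(ii) *If $\mathcal X$ has entropy exponent $p\ne2$, then as $N\to\infty$,*

$$\mathcal R_N(\alpha)\asymp\begin{cases}N^{-1/(p+2)},&p<2,\\[2pt] N^{-1/(2p)},&p>2.\end{cases}$$

*The upper bounds are attained by approximate global minimizers of (2). The lower bounds persist if the stationary point is required to be unique and $\Gamma$ is required to be metrically regular there for $0$.*

**Proof.** Take $\epsilon=r$ in Proposition 2. By (19), every point of $S_r$ is within $\alpha r$ of $S_0$. Hence

$$\mathcal R_N(\alpha)\le(1+\alpha)r+e^{-Nr^2/32}\qquad\text{whenever }N\ge1600\,r^{-2}\mathcal I(r,r)^2.$$

For compact $\mathcal X$ this gives $\mathcal R_N(\alpha)\to0$. Under (17) with $p\ne2$, we may take $r$ to be a constant multiple of $N^{-1/\max\{p+2,2p\}}$. Then $Nr^2$ grows as a positive power of $N$, so the exponential term is negligible.

For the lower bounds, apply Theorem 2 with $\epsilon=R$. By part (a), its problems satisfy (19) with $\alpha=2$. Moreover, for $y\in\epsilon\mathcal B^*$ we have $\Gamma^{-1}(y)=\{x_\theta\}$, and $d(y,\Gamma(x))\ge\frac23d(0,\Gamma(x))$ for $x\ne x_\theta$. Therefore

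$$d(x,\Gamma^{-1}(y))\le3\,d(y,\Gamma(x))\qquad(x\in\mathcal X,\ y\in\epsilon\mathcal B^*),$$

so $\Gamma$ is metrically regular at $x_\theta$ for $0$. By part (b),

$$\mathcal R_N(\alpha)\ge\tfrac34\,10^{-4}R$$

whenever Assumption 2 holds with $\epsilon=R$.

If $\mathcal X$ is not compact, choose $\delta$ as in the proof of Corollary 1(i) and put $R=10^{-8}\delta$. Assumption 2 then holds for every $N$, which proves (i).

Under (17), use (18) with $\delta=\delta_0$ if $p<2$ and $\delta=10^8R$ if $p>2$. For small $R$, Assumption 2 holds for all $N\le cR^{-\max\{p+2,2p\}}$, with a constant $c>0$. Solving for $R$ proves (ii). □

As an example, let $\mathcal X$ be the set of 1-Lipschitz functions from $[0,1]$ to $[0,1]$, regarded as a subset of $C[0,1]$. Its entropy exponent is 1 by [13], so the optimal rate under (19) is $N^{-1/3}$.

Note that the upper bounds concern nearly global minimizers of (2). They cannot be extended to all its stationary points, in view of [17]. The lower bounds concern the class in which only the Lipschitz modulus of $f$ is controlled, and the hard problem depends on $N$, as is usual in minimax theory. They do not apply when a modulus of smoothness or weak convexity is prescribed as well.

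Two quantitative questions remain open. For $p=2$, our bounds differ by a logarithmic factor. For a fixed finite dimensional $\mathcal X$, the number of cards is limited, and Theorem 3 does not determine the dependence on $\epsilon$.
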